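# Sensitivity of Eigenvalues and Spectral Clustering in Reliable Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng and Yoshida (KDD 2020) bounded the average sensitivity of spectral clustering when each edge is deleted with probability $p$. They assume that the graph is likely to stay connected, and that the relevant normalized Laplacian eigenvalue is at least of order $(\log n)/\tau$, where $\tau$ is the minimum degree. The second assumption keeps this eigenvalue from dropping by more than half. We determine what happens without it.

Fix $k\ge2$ and let $p\le1/32$. Suppose that a connected graph becomes disconnected with probability at most $n^{-c}$, for a large constant $c$. We prove that if its $k$-th eigenvalue is $\nu$, then with high probability the $k$-th eigenvalue after the deletions is at least $n^{-o(1)}\Psi_p(\nu)$, where
$$\Psi_p(\nu)=\min\{\nu^{3/2},\ \nu^{7/4}/p,\ \nu^{15/8}/p^2,\ \dots\}.$$
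For every $p\ge\nu^{O(1)}$ in this range, we construct graphs of logarithmic degree that attain $\Psi_p(\nu)$ up to polylogarithmic factors.

As a consequence, $\nu_2\approx\Psi_p(\nu_3)$ is the worst-case threshold, up to $n^{o(1)}$, for the stability of spectral clustering with degree-weighted 2-means on such graphs. The bound $O(\nu_2/\nu_3^2)$ of Peng and Yoshida also remains valid on them, and its exponent 2 is optimal for every fixed $p\le 1/32$.

## 1 Introduction

Spectral clustering is often run on a graph from which some edges are missing. Peng and Yoshida [13] measured the effect by the *average sensitivity*: the expected distance between the outputs on $G$ and on $G-F$, where $F$ contains each edge independently with probability $p$. For two-way clustering they proved the bound $O(\nu_2/\nu_3^2\cdot\mathrm{vol}(G)+1)$, where $\nu_i$ is the $i$-th smallest eigenvalue of the normalized Laplacian.

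Besides an upper bound on $p$, their analysis has two main hypotheses.

- **Reliability.** The deletions are unlikely to disconnect the graph. Some such hypothesis is needed, since a detached piece takes over the second eigenvector.
- **A large eigenvalue.** We have $\nu_3=\Omega((\log n)/\tau)$. This yields $\nu_3(G-F)\ge\nu_3(G)/2$ [13, Theorem 5.3], on which their sensitivity bound rests.

The second hypothesis is restrictive. For polylogarithmic degrees it requires $\nu_3\ge1/\mathrm{polylog}(n)$, which excludes clusters shaped like meshes or low-dimensional point clouds. We ask what reliability gives by itself.

Known results give a partial answer. In a sufficiently reliable graph every cut keeps half of its edges [7], so by Cheeger's inequality an eigenvalue $\nu$ stays above $\Omega(\nu^2)$. This leaves the whole range between $\nu^2$ and $\nu$ open, and it does not improve as $p$ decreases.

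### 1.1 Our contributions

We close this range up to a factor $n^{o(1)}$. Our upper bounds assume only that $p\le1/32$ and that $G-F$ is connected with probability at least $1-n^{-c_0}$, for an absolute constant $c_0$. This failure probability is smaller than the one allowed in [13], but we assume nothing about eigenvalues or maximum degree.

The answer is the function
$$\Psi_p(\nu)=\min_{j\ge0}\ p^{-j}\,\nu^{\,2-2^{-j-1}},$$
which has infinitely many regimes.

| Deletion probability | $\Psi_p(\nu)$ |
|---|---|
| $p\le\nu^{1/4}$ | $\nu^{3/2}$ |
| $\nu^{1/4}\le p\le\nu^{1/8}$ | $\nu^{7/4}/p$ |
| $\nu^{1/8}\le p\le\nu^{1/16}$ | $\nu^{15/8}/p^2$ |
| $\vdots$ | $\vdots$ |
| $p$ constant | $\nu^2\,\mathrm{polylog}(1/\nu)$ |

We first prove that, for fixed $k$, we have $\nu_k(G-F)\ge n^{-o(1)}\Psi_p(\nu_k(G))$ with high probability (Theorem 4.1). The proof bounds the diameter of $G-F$ by alternating two arguments. If all balls in $G-F$ are large, then few edges need long detours. If few edges need long detours, then larger balls contain about $1/p$ times more volume per unit of radius. Each round accounts for one more regime.

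Next, we show that every regime occurs (Theorem 5.1). The examples have degrees $\Theta(\log n)$ and work for all $\nu^{O(1)}\le p\le1/32$. In particular, deleting one percent of the edges at random can nearly square the spectral gap, although every cut keeps at least half of its edges.

Finally, we apply these results to two-way clustering (Theorems 6.1 and 6.2). With degree-weighted 2-means, the average sensitivity is at most $n^{o(1)}\,\nu_2/\Psi_p(\nu_3)\cdot\mathrm{vol}(G)+O(1)$. It can be $\mathrm{vol}(G)/3$ when $\nu_2/\Psi_p(\nu_3)$ is polylogarithmic. For the sweep algorithm we recover the bound of [13], and the same example shows that its exponent is optimal for fixed $p$. For polynomially small $p$, our bounds for the sweep algorithm do not match.

> Reliability protects every cut, but it protects an eigenvalue $\nu$ only down to about $\Psi_p(\nu)$.

### 1.2 Organization

Section 2 reviews related work, and Section 3 collects definitions and tools. Section 4 proves the eigenvalue bound, and Section 5 gives the matching construction. Section 6 treats spectral clustering, and Section 7 concludes.

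## 2 Related Work

Average sensitivity was introduced by Varma and Yoshida [17]. The closest work to ours is [13]. Chung and Horn [4] and Oliveira [11] bounded the change in the normalized spectrum under edge percolation by an additive error that decreases with the minimum degree. Such bounds say nothing about eigenvalues below that error. Bahmani, Romberg and Tetali [2] studied vertex deletions, and He, Drineas and Khanna [5] studied uniform edge sampling under spectral assumptions on the clusters. Under reliability alone, we know of no earlier bound better than $\Omega(\nu^2)$.

Spielman and Teng [15] used a thick cycle with one chord to show that preserving cuts does not preserve the Laplacian quadratic form. The first level of our construction adapts their example. We also need the original graph to have a prescribed spectral gap, and we cannot choose the deleted edges. This leads to chords arranged as in a skip list.

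Our upper bound borrows three ideas. Bounding distances by eigenvalues goes back to Alon and Milman [1]. Kapralov and Panigrahy [6] used short detours in random subgraphs to control spectral approximation. Lemma 4.4 is a probabilistic relative of the bound of Chung and Garey [3] on the diameter after a few edge deletions. We also use the theorem of Park and Pham [12] that resolved the Kahn–Kalai conjecture.

## 3 Preliminaries

Throughout, $G=(V,E)$ is a connected simple graph with $n$ vertices, degrees $d_v$ and edge connectivity $\kappa$. We assume that $n$ is large, and $\log$ has base 2. The volume $\mathrm{vol}(S)=\sum_{v\in S}d_v$ always refers to degrees in $G$. We write $\mathrm{dist}_H$ and $B_H(x,r)$ for distances and balls in a spanning subgraph $H$. Placing centers along a shortest path gives the following.

**Fact 3.1.** Let $\rho\ge r\ge1$ be integers. If some vertex is at distance exactly $\rho$ from $x$, then $B_H(x,\rho)$ contains at least $\rho/(4r)$ disjoint balls of radius $r$.

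### 3.1 Average Sensitivity

We write $F\sim_qE$ if $F$ contains each edge independently with probability $q$, and $G_q$ for the random graph $G-F$. The *reliability* $C(q)$ is the probability that $G_q$ is connected. The distance between two bipartitions is
$$d_{\mathrm{vol}}(S,T)=2\min\{\mathrm{vol}(S\triangle T),\mathrm{vol}(S\triangle\overline T)\}\le\mathrm{vol}(G).$$
The *$p$-average sensitivity* of an algorithm $\mathcal A$ is $\mathbf E[d_{\mathrm{vol}}(\mathcal A(G),\mathcal A(G_p))]$.

### 3.2 Spectral Graph Theory

Let $\mathcal L_G=I-D^{-1}A$, with eigenvalues $0=\nu_1<\nu_2\le\dots\le2$. It is self-adjoint for $\langle f,g\rangle=\sum_vd_vf(v)g(v)$. Its quadratic form is the energy $\mathcal E_G(f)=\sum_{uv\in E}(f(u)-f(v))^2$. The conductance of $S$ is $\phi_G(S)=|E(S,\overline S)|/\min\{\mathrm{vol}(S),\mathrm{vol}(\overline S)\}$.

Let $\rho_G(k)$ be the minimum, over $k$ disjoint nonempty sets, of $\max_i|E(S_i,\overline{S_i})|/\mathrm{vol}(S_i)$. The higher-order Cheeger inequality [10] states that
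$$\nu_k/2\le\rho_G(k)\le O(k^2\sqrt{\nu_k}).\tag{1}$$
In particular, $\nu_2=\Omega(n^{-4})$.

Let $x$ be a unit eigenvector for $\nu_2$. We consider the two normalized two-way algorithms of [13].

- $\mathcal{NSC}_2$ sorts the vertices by $x$, breaking ties by index, and returns a prefix of least conductance. This conductance is $O(\nu_2/\sqrt{\nu_3})$ [9].
- $\mathcal{NSC}_{2\text{-means}}$ returns a set minimizing $\mathrm{cost}_G(S)$, the squared distance from $x$ to $\mathrm{span}(\mathbf 1_S,\mathbf 1_{\overline S})$. This is the degree-weighted 2-means objective, as in [14]. The problem is one-dimensional, so the output is again a prefix, up to complement.

The next lemma is proved in Appendix A, as are the other lemmas of this section. Part (a) is a two-step version of the step approximation in [9].

**Lemma 3.2.** For nonempty proper sets $S,T$ the following hold.

(a) $\min_S\mathrm{cost}_G(S)\le\nu_2/\nu_3$.

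(b) $\mathrm{cost}_G(S)\le2\phi_G(S)/\nu_3$.

(c) If $\mathrm{cost}_G(S),\mathrm{cost}_G(T)\le\delta$, then $d_{\mathrm{vol}}(S,T)\le16\delta\,\mathrm{vol}(G)$.

### 3.3 The Function $\Psi_p$

For $s\ge1$ and $0<p\le 1/2$, put $R_j=p^js^{1-2^{-j-1}}$ and $R_p(s)=\max_{j\ge0}R_j$. Thus $\Psi_p(1/s)=1/(sR_p(s))$. Let $J=J(p,s)$ be the least $j\ge0$ with $p\le s^{-2^{-j-2}}$. Since $R_{j+1}/R_j=ps^{2^{-j-2}}$, we have
$$\sqrt s=R_0\le\dots\le R_J=R_p(s),\qquad p^{J+2}s\le R_J\le s,\qquad J=O(\log\log(s+4)).\tag{2}$$

### 3.4 Tools from Probability

We fix $k\ge2$, and implicit constants may depend on $k$. Let $L=\lceil C\log n\rceil$ for a sufficiently large constant $C$. Call $q$ *safe* if $q\le1/16$ and $q^\kappa\le n^{-100}$. The first lemma is a form of Karger's sampling theorem [7].

**Lemma 3.3.** If $q$ is safe, then with probability at least $1-n^{-20}$ every cut of $G$ keeps at least half of its edges in $G_q$.

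A family $\mathcal D$ of edge sets is *decreasing* if it is closed under taking subsets. We write $\Pr_q[\mathcal D]$ for the probability that $F\sim_qE$ belongs to it.

**Lemma 3.4.** Let $\mathcal D$ be decreasing.

(a) $\Pr_{q/M}[\mathcal D]\ge\Pr_q[\mathcal D]^{1/M}$ for every integer $M\ge1$.

(b) Suppose $\Pr_q[\mathcal D]>1/2$, and let $F\sim_{q/L}E$. With probability at least $1-2^{1-L}$, there is a set $B$ of at most $L$ edges with $F\setminus B\in\mathcal D$.

**Theorem 3.5** (Matrix Chernoff bound [16, Theorem 5.1.1]). Let $X_i$ be independent symmetric matrices of dimension at most $n$, with $0\preceq X_i\preceq I/L$ and $\sum_i\mathbf E X_i=I$. Then $\sum_iX_i\succeq I/2$ with probability at least $1-ne^{-L/8}$.

## 4 Eigenvalues of Reliable Graphs

This section proves the following theorem, under an assumption stated in Section 4.1.

**Theorem 4.1.** Suppose Assumption 4.2 holds. Let $s=\max\{1,1/\nu_k(G)\}$ and $J=J(p,s)$. There is a factor
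$$\Xi=(\log n)^{O((J+1)^2)}\le\exp\big(O((\log\log n)^3)\big)$$
such that, with probability at least $1-n^{-6}$,
$$\mathrm{diam}(G_p)\le\Xi\,R_p(s)\qquad\text{and}\qquad\mathcal E_G(f)\le\Xi\,R_p(s)\,\mathcal E_{G_p}(f)\ \text{ for all }f.$$
In particular, $\nu_k(G_p)\ge\Psi_p(1/s)/\Xi$.

Sections 4.2 and 4.3 prove two auxiliary lemmas. Section 4.4 combines them into one round of the argument, and Section 4.5 iterates it.

### 4.1 Assumptions

**Assumption 4.2.** We have $0<p\le1/32$ and $C(p)\ge1-n^{-c_0}$, where $c_0=2000$.

We have not optimized $c_0$. A minimum cut is deleted with probability $p^\kappa$, so the assumption implies $p^\kappa\le n^{-c_0}$. This is the only way we use reliability.

*Plausibility of the assumption.* For each integer $i$, there are at most $n^{2i}$ cuts with at most $i\kappa$ edges [8]. Hence $1-C(p)\le\sum_{i\ge1}n^{2i+2}p^{i\kappa}$. So the assumption holds for all $p\le1/32$ when $\kappa\ge c_0\log n$. If $p\le n^{-\gamma}$ for a constant $\gamma>0$, then a large constant edge connectivity suffices.

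### 4.2 From Constant Probability to High Probability

**Lemma 4.3.** Let $q$ be safe and let $t\ge1$. Suppose that $\Pr[\mathrm{vol}(B_{G_q}(x,t))\ge W]>1/2$ for every $x$. Then, with probability at least $1-n^{-15}$, every ball of radius $5Lt$ in $G_{q/(20L^2)}$ has volume at least $W/(2L+1)$.

We first show that paths with few unreliable edges can be repaired.

**Lemma 4.4.** Let $H'$ be a connected spanning subgraph of $G$, and let $Y\subseteq V$. Suppose every vertex $x$ has a path $P_x$ to $Y$ in $G$, of length at most $t$, with at most $L$ edges outside $H'$. Obtain $H$ from $G$ by deleting each edge outside $H'$ independently with probability $1/(20L)$. Then, for every $u$,
$$\Pr[\mathrm{dist}_H(u,Y)>(L+1)(2t+1)]\le2^{-L}.$$

*Proof.* Contract $Y$ to one vertex. We grow a subgraph $\Gamma$, starting from $P_u$, and reveal the status of each edge when it is added. Let $\Gamma^\circ$ be $\Gamma$ without its deleted edges. We stop when $\Gamma^\circ$ is connected.

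If it is not connected, color each vertex $x$ by the component of $\Gamma^\circ$ in which $P_x$ first meets $\Gamma$. At least two colors occur, so some edge $xy$ of $H'$ has ends of different colors. This edge and the initial segments of $P_x$ and $P_y$ contain a path that joins two components and has no inner vertex in $\Gamma$. The path has at most $2t+1$ edges. None of them has been revealed, and at most $2L$ lie outside $H'$. Add it to $\Gamma$.

If $\xi$ edges of the new path are deleted, the number of components of $\Gamma^\circ$ changes by $\xi-1$. So if we have not stopped after $L$ additions, we have found at least $L+1$ deleted edges among at most $2L(L+1)$ revealed edges outside $H'$. This has probability at most
$$\binom{2L(L+1)}{L+1}(20L)^{-(L+1)}\le(e/10)^{L+1}\le2^{-L}.$$
Otherwise $\Gamma^\circ$ joins $u$ to $Y$ and has at most $(L+1)(2t+1)$ edges. ∎

*Proof of Lemma 4.3.* Let $H'=G_{q/L}$. By Lemmas 3.3 and 3.4(b), the following holds except with probability $n^{-20}+n2^{1-L}$. The graph $H'$ is connected, and for each $x$ we can restore at most $L$ edges so that the ball of radius $t$ around $x$ has volume at least $W$.

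This ball is covered by at most $2L+1$ balls of $H'$ of radius $t$. Their centers are $x$ and the ends of restored edges that lie in the ball. So one of these centers belongs to
$$Y=\{y:\mathrm{vol}(B_{H'}(y,t))\ge W/(2L+1)\},$$
and the hypothesis of Lemma 4.4 holds. The resulting graph $H$ is distributed as $G_{q/(20L^2)}$. Take a union bound over $u$, and note that $(L+1)(2t+1)+t\le5Lt$. ∎

### 4.3 Edges with Long Detours

For $g\colon V\to(0,\infty)$, write $\|g\|_1=\sum_vd_vg(v)$, and write $g(e)=g(u)+g(v)$ for an edge $e=uv$. Thus $\sum_eg(e)=\|g\|_1$.

**Lemma 4.5.** Let $H$ be a 73-edge-connected spanning subgraph of $G$. Suppose every ball of radius $r$ in $H$ has volume at least $ar$, where $r\ge1$ is an integer. Let $t\ge Lr$, and let $Z$ be the set of edges $e=uv$ of $H$ with $\mathrm{dist}_{H-e}(u,v)>t$. If $g(x)\le3g(y)$ whenever $\mathrm{dist}_H(x,y)\le t$, then
$$\sum_{e\in Z}g(e)\le\frac{L}{at}\|g\|_1.$$

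*Proof.* Assume $Z\ne\emptyset$. Let $\rho=\lfloor t/(20\log n)\rfloor$, so that $\rho\ge576r$. Choose a maximal set of centers at pairwise distance more than $2\rho$ in $H-Z$, and assign each vertex to a nearest center. The cell of a center $c$ contains $B_{H-Z}(c,\rho)$ and is contained in $B_{H-Z}(c,2\rho)$.

View $Z$ as a multigraph on the cells. A cycle of $h\ge1$ edges gives each of its edges a detour of length at most $5h\rho$, so $h>4\log n$. A multigraph on at most $n$ vertices with minimum degree 3 has a shorter cycle than this. By repeatedly removing a cell of degree at most 2, we can therefore orient $Z$ with out-degrees at most 2. Hence
$$\sum_{e\in Z}g(e)\le12\sum_cg(c).\tag{3}$$
Call a cell *light* if its degree in $Z$ is at most 72. Every other cell contributes at least $24g(c)$ to the left side of (3). So the light cells carry at least half of $\sum_cg(c)$.

Consider a light cell. The ball $B_{H-Z}(c,\rho)$ is not all of $V$, since otherwise the edges of $Z$ would have short detours. It is not a component of $H-Z$ either, since at most 72 edges of $H$ would leave it. So some vertex is at distance exactly $\rho$ from $c$ in $H-Z$.

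By Fact 3.1, the cell contains at least $\rho/(4r)\ge144$ disjoint balls of $H-Z$ of radius $r$. At most 72 of them contain an end of an edge of $Z$, and the others are balls of $H$. So the cell has volume at least $a\rho/8$. It follows that $\sum_cg(c)\le48\|g\|_1/(a\rho)$, and (3) completes the proof. ∎

### 4.4 Growth of Balls

Let $\mathcal P(q;r,a)$ be the following statement: with probability at least $1-n^{-15}$, every ball of radius $r$ in $G_q$ has volume at least $ar$. It remains true when $q$ or $a$ decreases. Let $s$ be as in Theorem 4.1.

**Lemma 4.6.** Let $q$ be safe and let $\kappa\ge146$. Suppose $\mathcal P(q;r_i,a_i)$ holds for $0\le i\le j$, where $1=r_0\le\dots\le r_j$ are integers. Let $R$ be an integer with
$$R\ge Lr_j\qquad\text{and}\qquad R^2\ge L^3s\Big(1+q^2\sum_{i<j}\frac{r_{i+1}}{a_i}\Big).\tag{4}$$
Then at least one of the following holds.

(a) $\mathrm{diam}(G_{q/L^6})\le L^6R$ with probability at least $1-n^{-14}$.

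(b) $\mathcal P\big(q/L^6;\,L^3R,\ a_j/(qL^6)\big)$.

If in addition $R\ge L^3sq^2/a_j$, then (a) holds.

The eigenvalue enters through the next lemma.

**Lemma 4.7.** Let $\ell$ be a metric on $V$ with $\ell(u,v)\le R$ for all $uv\in E$. Suppose that, for every $x$, the function $g=\exp(-\ell(x,\cdot)/R)$ satisfies
$$\sum_{e=uv\in E}\ell(u,v)^2g(e)\le\frac{R^2}{2s}\|g\|_1.$$
Then $\ell$ has diameter at most $LR$.

*Proof.* For $f=\sqrt g$ we have $(f(u)-f(v))^2\le\ell(u,v)^2g(e)/(4R^2)$, so $\mathcal E_G(f)\le\|f\|^2/(8s)$. Let $f_x=\max\{f-1/(2n),0\}$. Since $\|f\|\ge1$, we have $\|f_x\|\ge\|f\|-1/2\ge\|f\|/2$. Thus $\mathcal E_G(f_x)\le\|f_x\|^2/(2s)$. The support of $f_x$ lies at distance less than $2R\ln(2n)$ from $x$.

If the diameter exceeded $LR$, a path of $G$ between two farthest vertices would contain $k$ vertices at pairwise distance at least $(4\ln(2n)+1)R$. Their functions $f_x$ would have disjoint, nonadjacent supports. This gives $\nu_k\le1/(2s)$, a contradiction. ∎

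*Proof of Lemma 4.6.* If $R>n$, then (a) follows from Lemma 3.3. So let $R\le n$.

*Step 1: detours in expectation.* For $e=uv\in E$, let $D_e=\mathrm{dist}_{G_q-e}(u,v)$. This variable is independent of whether $e$ is deleted. Call a pair $x,y$ *near* if $\Pr[\mathrm{dist}_{G_q}(x,y)\le R]\ge n^{-17}$. Every edge of $G$ is a near pair. Call $g$ *smooth* if $g(x)\le3g(y)$ for all near pairs.

Fix $i\le j$. Except with probability $3n^{-15}$, three things hold in $G_q$: it is 73-edge-connected, its balls of radius $r_i$ have volume at least $a_ir_i$, and all pairs at distance at most $R$ are near. On this event Lemma 4.5 applies to every smooth $g$. We have $\Pr[e\in Z]=(1-q)\Pr[D_e>t]$ and $a_iR\le n^3$. Taking expectations therefore gives
$$\sum_e\Pr[D_e>t]\,g(e)\le\frac{2L}{a_it}\|g\|_1\qquad(Lr_i\le t\le R).\tag{5}$$

*Step 2: two metrics.* Set $T=R$ if $R\ge L^3sq^2/a_j$, and $T=Lr_j$ otherwise. Define
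$$\sigma_e=1+q\,\mathbf E[\min\{D_e,T\}],\qquad\sigma'_e=q\,\mathbf E[\min\{D_e,R\}-\min\{D_e,T\}].$$
Let $\ell$ be the shortest-path metric in which an edge $e$ costs $\sigma_e$ and a jump between a near pair costs $R$. Define $\ell'$ in the same way with edge costs $\sigma_e+\sigma'_e$. Neither metric is random.

We have $\mathbf E[\min\{D_e,T\}^2]\le L^2+\int_L^T2t\Pr[D_e>t]\,dt$. Split the integral at $Lr_1,\dots,Lr_j$ and apply (5). For smooth $g$, this and Jensen's inequality give
$$\sum_e\sigma_e^2g(e)\le O(L^2)\Big(1+q^2\sum_{i<j}\frac{r_{i+1}}{a_i}+\frac{q^2(T-Lr_j)}{a_j}\Big)\|g\|_1\le\frac{R^2}{2s}\|g\|_1.$$
The last step uses (4) and the choice of $T$. The functions $\exp(-\ell(x,\cdot)/R)$ are smooth, so $\ell$ has diameter at most $LR$ by Lemma 4.7. Integrating (5) with $i=j$ over $[T,R]$ also gives
$$\sum_e\sigma'_eg(e)\le\frac{qL^2}{2a_j}\|g\|_1.\tag{6}$$

*Step 3: balls of $\ell'$ are large.* Fix $x$, and let $A=\{y:\ell'(x,y)\le3LR\}$. Put $W=\mathrm{vol}(G)$ if $T=R$, and $W=\min\{\mathrm{vol}(G),a_jR/(qL)\}$ otherwise. We claim that $\mathrm{vol}(A)\ge W$. If $T=R$, then $\ell'=\ell$ and $A=V$.

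Otherwise, suppose $\mathrm{vol}(A)<W$. The function $g=\exp(-\max\{\ell'(x,\cdot)-2LR,0\}/R)$ is smooth, and $\|g\|_1\le\mathrm{vol}(A)+n^2e^{-L}\le2\,\mathrm{vol}(A)$. By (6), the edges with an end within $\ell'$-distance $2LR$ of $x$ have total $\sigma'$-weight at most $LR$. Follow a shortest $\ell$-path from $x$ to any vertex. By induction along the path, each of its vertices is within $\ell'$-distance $LR+LR$ of $x$. Thus $A=V$, a contradiction.

*Step 4: back to the random graph.* Let $q'=q/L^3$ and $y\in A$. A shortest $\ell'$-path from $x$ to $y$ has at most $3L$ jumps. By Lemma 3.4(a), each jump can be replaced by a path of length at most $R$ in $G_{q'}$ with probability at least $n^{-17/L^3}\ge1-L^{-2}$.

Define $D'_e$ like $D_e$, with $q'$ in place of $q$. It is stochastically dominated by $D_e$. So the sum of $\min\{D'_e,R\}$ over the deleted edges of the path has expectation at most $(q'/q)\cdot3LR=3R/L^2$. With probability at least $1-3/L^2$ this sum is less than $R$, and then the detours have total length less than $R$. Altogether,
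$$\Pr[\mathrm{dist}_{G_{q'}}(x,y)\le4LR]\ge0.9.$$
By Markov's inequality, $\mathrm{vol}(B_{G_{q'}}(x,4LR))\ge W/2$ with probability at least $0.8$.

Now apply Lemma 4.3. With probability at least $1-n^{-15}$, all balls of radius $L^3R$ in $G_{q/L^6}$ have volume at least $W/L^2$. If $W=\mathrm{vol}(G)$, then connectivity and Fact 3.1 give (a). Otherwise we have (b). ∎

### 4.5 Proof of Theorem 4.1

**Lemma 4.8.** If $p\le1/16$ and $p^\kappa\le n^{-1500}$, then $\mathrm{diam}(G_p)\le L^{O((J+1)^2)}R_p(s)$ with probability at least $1-n^{-7}$.

*Proof.* Let $K=L^{6(J+2)}$. We first dispose of two extreme cases.

If $p<n^{-10}$, then $G_p=G$ with probability at least $1-n^{-8}$. Lemma 4.7 with $\ell=\mathrm{dist}_G$ and $R=2\sqrt s$ bounds the diameter by $2L\sqrt s$.

If $p>(16K)^{-2}$, then by (2) it suffices to prove the bound $O(s\log n)$. Assume the event of Lemma 3.3, and let $G_p$ have diameter $D\ge L$. Take $k$ disjoint balls of radius $\Omega(D)$. Volumes lie in $[1,n^2]$, so each of them contains a concentric ball whose next layer has an $O((\log n)/D)$ fraction of its volume. Cuts of $G$ are at most twice those of $G_p$. So (1) gives $\nu_k(G)=O((\log n)/D)$, as required.

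In the remaining case $\kappa\ge150$, and all the probabilities $q_j=pL^{6(J+1-j)}$ for $0\le j\le J+1$ are at most $\sqrt p/16$. Hence they are safe. Put $r_0=1$ and
$$\bar R_j=K^jR_j,\qquad a_j=(Kp)^{-j},\qquad r_{j+1}=L^3\lceil L^{5j+2}\bar R_j\rceil.$$
The statement $\mathcal P(q_0;1,1)$ is trivial. For $j=0,\dots,J$ in turn, apply Lemma 4.6 with $q=q_j$ and $R=\lceil L^{5j+2}\bar R_j\rceil$.

We check (4). The sequence $\bar R_0,\dots,\bar R_J$ is nondecreasing, so $R\ge Lr_j$. Also $s=\bar R_0^2$, and for $i<j$,
$$sq_j^2\,r_{i+1}/a_i\le2L^{5i+5}\,s(Kp)^{i+2}\bar R_i=2L^{5i+5}\bar R_{i+1}^2.$$
So the right side of the second inequality in (4) is at most $5L^{5j+3}\bar R_j^2\le R^2$.

If (a) holds at some step, we are done, because $p\le q_{j+1}$. Otherwise (b) gives $\mathcal P(q_{j+1};r_{j+1},a_{j+1})$, because $q_jL^6\le Kp$. At the last step, $j=J$, multiply $R$ by $LK^2$. By (2),
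$$L^3sq_J^2/a_J\le L^3K^{J+2}p^{J+2}s\le L^3K^2\bar R_J\le R,$$
so (a) holds. The diameter is at most $L^{O(J+1)}K^{J+2}R_J$. ∎

*Proof of Theorem 4.1.* Sample $F'\sim_{2p}E$, and let $F$ contain each edge of $F'$ with probability $1/2$. Since $2p\le p^{4/5}$, Lemma 4.8 applies to $2p$, and $J(2p,s)\le J+1$. So with probability at least $1-n^{-7}$, the graph $H'=G-F'$ has diameter $D\le L^{O((J+1)^2)}R_p(s)$. Condition on such an $F'$.

By the Cauchy–Schwarz inequality, $(f(u)-f(v))^2\le D\,\mathcal E_{H'}(f)$ for all $u,v$. The random form
$$LD\,\mathcal E_{H'}(f)+\sum_{uv\in F'\setminus F}(f(u)-f(v))^2$$
has a mean $Q(f)\ge\mathcal E_G(f)/2$. After splitting its first term into $L$ equal parts, it is a sum of independent nonnegative forms, each at most $Q/L$. Apply Theorem 3.5 to functions modulo constants, with inner product $Q$. With probability at least $1-ne^{-L/8}$, the random form is at least $Q/2$. It is also at most $LD\,\mathcal E_{G-F}$, so $\mathcal E_G\le4LD\,\mathcal E_{G-F}$.

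Finally, deleting edges only decreases degrees. The bound on $\nu_k(G_p)$ follows from the Courant–Fischer theorem. ∎

## 5 A Matching Construction

This section shows that Theorem 4.1 is tight up to the factor $\Xi$ and polylogarithmic factors.

**Theorem 5.1.** Fix integers $k\ge2$ and $\gamma\ge1$. For every large integer $s$ and every $p\in[s^{-\gamma},1/32]$, there is a graph $G$ with $n=s^{\Theta(1)}$ vertices and degrees $\Theta(\log n)$ that satisfies Assumption 4.2 and
$$\Omega\Big(\frac1{s\log^3n}\Big)\le\nu_2(G)\le\nu_k(G)\le\frac1s.$$
With probability at least $1-n^{-6}$, we have $\mathrm{diam}(G_p)\ge R_p(s)/4$ and
$$\nu_k(G_p)\le8\Psi_p(1/s)\le O(\log^6n)\,\Psi_p(\nu_k(G)).$$

### 5.1 The Gadget

Let $w=\lceil C'\log s\rceil$, where $C'$ is large in terms of $\gamma$. To *thicken* a graph, replace each node by a clique on $w$ vertices and each edge by a complete bipartite graph.

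Let $J=J(p,s)$. For $0\le i\le J$, let $h_i$ be the largest power of two that is at most $s^{1-2^{-i-1}}$. Put $h_{-1}=1$ and $M=h_J$. By the definition of $J$, these numbers are strictly increasing. They also satisfy
$$h_{i+1}^2/h_i\le2s\qquad(-1\le i<J).\tag{7}$$

The gadget is built in three steps.

1. Take a path with nodes $0,\dots,M$, and join node $M$ to the root of a balanced binary tree with $s$ nodes. Thicken this graph. We call the thickened tree the *bulb*.
2. Add a *root* $z$ adjacent to all vertices in the clique of node $0$.
3. Choose a vertex $v_b$ in the clique of each path node $b$. For each $0\le i\le J$ and each multiple $b<M$ of $h_i$, add the single *shortcut* edge $v_bv_{b+h_i}$.

The gadget is simple and $w$-edge-connected. It has $O(ws)$ vertices and degrees $\Theta(w)$. The bulb has volume at least $w^2s$, and exactly $w^2$ edges leave it.

**Lemma 5.2.** Every function $f$ on the gadget satisfies
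$$\sum_vd_v(f(v)-f(z))^2\le O(s\log^3s)\,\mathcal E(f).$$

*Proof.* For a path node $b$, let $b_i$ be $b$ rounded down to a multiple of $h_i$. For $-1\le i<J$, we can walk from $v_{b_i}$ to $v_{b_{i+1}}$ along fewer than $h_{i+1}/h_i$ edges of span $h_i$. Each such edge is used by at most $h_{i+1}$ values of $b$. By the Cauchy–Schwarz inequality and (7),
$$\sum_b\big(f(v_{b_i})-f(v_{b_{i+1}})\big)^2\le2s\,\mathcal E_i(f),$$
where $\mathcal E_i$ is the energy on the edges of span $h_i$. Hence $\sum_b(f(v_b)-f(v_{b_J}))^2\le2(J+1)s\,\mathcal E(f)$.

Each vertex in the clique of $b$ is within distance 1 of $v_b$, and $v_{b_J}\in\{v_0,v_M\}$ is within distance 2 of $z$. Each bulb vertex is within distance $O(\log s)$ of $z$. For these pairs use $(f(u)-f(v))^2\le\mathrm{dist}(u,v)\,\mathcal E(f)$. We obtain $\sum_v(f(v)-f(z))^2\le O(ws\log s)\,\mathcal E(f)$, and the degrees are $O(w)$. ∎

Call a step $(b,b+1)$ of the path *exposed* if all $J+1$ shortcuts that span it are deleted. Let $X$ be the number of exposed steps. Call the gadget *broken* if $X\ge R_p(s)/4$.

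**Lemma 5.3.** The gadget is broken with probability at least $p/(2\sqrt s)$. In a broken gadget, after the deletions, the bulb is at distance at least $R_p(s)/4$ from $z$. Moreover, there is a function that equals $0$ at $z$, equals $1$ on the bulb, and has energy at most $4w^2/R_p(s)$.

*Proof.* Given that the shortcut $v_0v_M$ is deleted, $X$ has mean $p^JM\ge R_p(s)/2$. Since $X\le M$, it is at least half of this mean with conditional probability at least $p^J/2$. By (2), $p^J\ge s^{-1/2}$.

Define $f$ to be constant on each clique. Let it increase by $1/X$ across each exposed step and stay unchanged elsewhere. A surviving shortcut spans no exposed step, so $f$ agrees at its ends. Hence $f$ changes by at most $1/X$ along each surviving edge, and its energy is at most $w^2/X$. ∎

### 5.2 Proof of Theorem 5.1

Thicken a 3-regular expander on $2s^{\gamma+1}$ nodes, and make each vertex of the result the root of its own gadget. The graph $G$ is $w$-edge-connected, so it satisfies Assumption 4.2 if $C'$ is large.

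Suppose $f$ sums to zero over the roots. By expansion, $\sum_zf(z)^2=O(\mathcal E_G(f))$. Each gadget has volume $O(w^2s)$, so Lemma 5.2 gives $\|f\|^2\le O(s\log^3s)\,\mathcal E_G(f)$. This proves the lower bound on $\nu_2(G)$. The indicators of $k$ bulbs show that $\nu_k(G)\le1/s$.

Gadgets break independently, and the expected number of broken gadgets is at least $\sqrt s/2$. So with probability at least $1-n^{-6}$, at least $k$ gadgets are broken and the event of Lemma 3.3 holds. The $k$ functions from Lemma 5.3 then have disjoint, nonadjacent supports. Each has Rayleigh quotient in $G_p$ at most
$$\frac{4w^2/R_p(s)}{w^2s/2}=8\Psi_p(1/s).$$
The last inequality of the theorem follows from $\Psi_p(c\nu)\le c^2\Psi_p(\nu)$ for $c\ge1$. ∎

## 6 Spectral Clustering on Reliable Graphs

We now apply the preceding results with $k=3$. Eigenvalues without an argument refer to $G$.

**Theorem 6.1.** Suppose Assumption 4.2 holds. Let $\mu=\max\{\nu_3^2,\Psi_p(\nu_3)/\Xi\}$, with $\Xi$ as in Theorem 4.1. The $p$-average sensitivities of $\mathcal{NSC}_{2\text{-means}}$ and $\mathcal{NSC}_2$ are, respectively,
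$$O\Big(\frac{\nu_2}{\mu}\mathrm{vol}(G)+1\Big)\qquad\text{and}\qquad O\Big(\frac{\nu_2}{\nu_3\sqrt\mu}\mathrm{vol}(G)+1\Big).$$
Both are $O(\nu_2/\nu_3^2\cdot\mathrm{vol}(G)+1)$.

**Theorem 6.2.** Fix an integer $\gamma\ge1$. For every large integer $s$ and every $p\in[s^{-\gamma},1/32]$, there is a graph with $n=s^{\Theta(1)}$ vertices that satisfies Assumption 4.2 and
$$\nu_2=\Theta(\Psi_p(1/s)),\qquad\Omega\Big(\frac1{s\log^3n}\Big)\le\nu_3\le\frac1s,$$
on which both algorithms have $p$-average sensitivity at least $\mathrm{vol}(G)/3$.

For fixed $p$, these graphs have $\nu_2\le\nu_3^2\,\mathrm{polylog}(n)$ by (2). So under Assumption 4.2, the factor $\nu_2/\nu_3^2$ cannot be replaced by $\nu_2/\nu_3^{2-\varepsilon}$ for any fixed $\varepsilon>0$.

### 6.1 Proof of Theorem 6.1

Let $H=G_p$. We may assume the events of Lemma 3.3 and Theorem 4.1, since their failure adds at most 1 to the expectation. Degrees drop by at most half, so $\nu_2(H)\le2\nu_2$. Also $\rho_G(3)\le2\rho_H(3)$, so (1) gives $\nu_3(H)=\Omega(\nu_3^2)$. Hence both $\nu_3$ and $\nu_3(H)$ are $\Omega(\mu)$.

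Let $S$ and $S'$ be the outputs on $G$ and $H$. By Lemma 3.2(c), it suffices to bound their costs in $G$.

For $\mathcal{NSC}_2$, both $\phi_G(S)$ and $\phi_G(S')\le2\phi_H(S')$ are $O(\nu_2/\sqrt\mu)$. Now apply Lemma 3.2(b).

For $\mathcal{NSC}_{2\text{-means}}$, Lemma 3.2(a) shows that $\mathrm{cost}_G(S)$ and $\mathrm{cost}_H(S')$ are $O(\nu_2/\mu)$. Let $x$ and $x'$ be the eigenvectors used on $G$ and $H$. Write $x=a+bx'+y$, with the three terms orthogonal in the inner product of $H$. Then $|b|\le1$ and
$$\|y\|_H^2\le\mathcal E_H(x)/\nu_3(H)=O(\nu_2/\mu).$$
The squared norms of $G$ and $H$ differ by a factor of at most 2. The triangle inequality gives $\mathrm{cost}_G(S')=O(\nu_2/\mu)$. ∎

### 6.2 Proof of Theorem 6.2

We attach gadgets to a graph with two clusters. After the deletions, no prefix of the new eigenvector will separate these clusters.

*Construction.* Let $N=s^{\gamma+20}$. Choose $\beta\in[240\Psi_p(1/s),241\Psi_p(1/s)]$ so that $\beta N$ is an integer. By (2), $s^{-2}\le\beta=O(s^{-3/2})$.

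Take disjoint cliques $U_i=I_i\cup O_i$ for $i=1,2$, with $|I_i|=|O_i|=N$. Write $U=U_1\cup U_2$, $I=I_1\cup I_2$ and $O=O_1\cup O_2$. Number the vertices so that $I$ precedes $O$. Add a set $Z$ of $\beta N$ vertices, each adjacent to all of $I$, and a vertex $z$ adjacent to all of $Z$. Finally, attach $s^{\gamma+1}$ gadgets with common root $z$.

The gadgets have total volume $o(\beta N)$, and $\mathrm{vol}(G)=(8+o(1))N^2$. The graph is $w$-edge-connected, so it satisfies Assumption 4.2 if $C'$ is large.

*Before the deletions.* Suppose $f$ sums to zero on each $U_i$. The clique edges give $N\sum_Uf^2=O(\mathcal E_G(f))$. Averaging $f(v)^2\le2(f(v)-f(u))^2+2f(u)^2$ over neighbors $u$ then gives $N\sum_Zf^2=O(\mathcal E_G(f))$ and $\beta Nf(z)^2=O(\mathcal E_G(f))$. Together with Lemma 5.2, this proves the lower bound on $\nu_3$. Three bulbs give the upper bound.

Let $\theta$ be the least eigenvalue of the principal submatrix of $\mathcal L_G$ on $U_1$. The indicator of $U_1$ shows that $\theta\le\beta$. If $f$ is supported on $U_1$ and has mean $\bar f$ there, then
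$$\mathcal E_G(f)=2N\sum_{U_1}(f-\bar f)^2+\beta N\sum_{I_1}f^2\ge\frac{\beta N}5\sum_{U_1}f^2.$$
Degrees in $U_1$ are at most $3N$, so $\theta\ge\beta/15$.

The eigenvector for $\theta$ is positive on $U_1$. Subtracting its copy on $U_2$ gives an eigenvector of $\mathcal L_G$ with eigenvalue $\theta<\nu_3$. Hence $\nu_2=\theta$, and $U_1$ or its complement is a prefix. Since $\phi_G(U_1)=O(\beta)$ and $\beta/\nu_3=o(1)$, Lemma 3.2 shows that both algorithms return a bipartition at distance $o(\mathrm{vol}(G))$ from $\{U_1,\overline{U_1}\}$.

*After the deletions.* Let $H=G_p$ and $\varepsilon=\sqrt{(\log n)/N}$, and let $|\cdot|$ denote the Euclidean norm. With probability $1-o(1)$, the following three events hold.

- Every cut keeps at least half of its edges.
- At least two gadgets are broken.
- The rows of $\mathcal L_H-\mathcal L_G$ indexed by $U$ form a matrix of Euclidean operator norm $O(\varepsilon)$.

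For the last event, the degrees in $U$ are $(1-p)d_v(1+O(\varepsilon))$ by the Chernoff bound. The matrix $A_H-(1-p)A_G$ restricted to $U\cup Z$ is a sum of independent centered matrices of norm at most 1, with variance $O(N)$. By the matrix Bernstein inequality [16, Theorem 6.1.1], its norm is $O(\varepsilon N)$.

Let $x$ be any eigenvector of $H$ for $\nu'=\nu_2(H)$. As in Section 5.2, $\nu'\le8\Psi_p(1/s)\le\theta/2$. By (1), $\nu'=\Omega(\beta^2)$. Hence $\varepsilon/\beta=o(\nu')$.

We first bound $m=\max_Z|x(v)|$. The eigenvalue equation at a vertex of $Z$ gives
$$m=O\big(|x_U|/\sqrt N+|x(z)|/N\big).$$
Let $Z'$ be the set of neighbors of $z$ in $Z$ that remain in $H$, so $|Z'|\ge\beta N/2$. Summing the equations over $U\cup Z$, weighted by the degrees in $H$, gives
$$\sum_{v\in Z'}(x(v)-x(z))=\nu'\sum_{v\in U\cup Z}\deg_H(v)\,x(v).$$
Thus $|x(z)|\le m+O(\sqrt N|x_U|+\nu'Nm)$. Combining the two bounds yields $m=O(|x_U|/\sqrt N)$, and so $|x_Z|=O(|x_U|)$.

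Now let $y$ solve
$$\big((\mathcal L_G)_{UU}-\nu'\big)\,y=-(\mathcal L_G)_{UZ}\,x_Z.$$
The matrix on the left has an inverse of norm $O(1/\beta)$. The vector $x_U$ solves the same system with an error of norm $O(\varepsilon|x_U|)$. Therefore $|x_U-y|=o(\nu')|x_U|$.

The right side of the system is constant on $I$ and zero on $O$. By symmetry, $y$ takes one value $y_I$ on $I$ and one value $y_O$ on $O$. The equation at a vertex of $O$ reads
$$y_O-y_I=(2-1/N)\,\nu'y_O.$$
If $x_U\ne0$, it follows that $y_O\ne0$ and $|x_U-y|=o(\nu'\sqrt N|y_O|)$. So all but $o(N)$ vertices of $U$ satisfy $|x(v)-y(v)|<|y_O-y_I|/2$. Apart from these exceptions, one of $I$ and $O$ entirely precedes the other in the sorted order. If $x_U=0$, the same holds by our numbering.

Consequently, every prefix leaves $I$ or $O$ on one side, up to $o(N)$ vertices. But $U_1$ contains exactly half of each of these sets. So every prefix is at distance at least $(4-o(1))N^2=(1/2-o(1))\mathrm{vol}(G)$ from $\{U_1,\overline{U_1}\}$. The triangle inequality completes the proof. ∎

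## 7 Conclusions

We determined, up to a factor $n^{o(1)}$, how far random edge deletions can lower an eigenvalue of fixed index in a graph satisfying Assumption 4.2, for all $\nu^{O(1)}\le p\le 1/32$. The answer passes from $\nu^{3/2}$ to nearly $\nu^2$ through infinitely many regimes. It also gives the stability threshold of spectral clustering with degree-weighted 2-means on these graphs.

Three questions remain open: the threshold for the sweep algorithm when $p$ is polynomially small, whether $\Xi$ can be made polylogarithmic uniformly in $p$, and whether the weaker reliability assumed in [13] suffices.

## References

[1] N. Alon and V. D. Milman. $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. *J. Combin. Theory Ser. B* 38, 1985.

[2] S. Bahmani, J. Romberg, and P. Tetali. Algebraic connectivity under site percolation in finite weighted graphs. arXiv:1612.05986, 2016.

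[3] F. R. K. Chung and M. R. Garey. Diameter bounds for altered graphs. *J. Graph Theory* 8, 1984.

[4] F. Chung and P. Horn. The spectral gap of a random subgraph of a graph. *Internet Math.* 4, 2007.

[5] K. He, P. Drineas, and R. Khanna. Structure-aware spectral sparsification via uniform edge sampling. arXiv:2510.12669, 2025.

[6] M. Kapralov and R. Panigrahy. Spectral sparsification via random spanners. *ITCS*, 2012.

[7] D. R. Karger. Random sampling in cut, flow, and network design problems. *Math. Oper. Res.* 24, 1999.

[8] D. R. Karger and C. Stein. A new approach to the minimum cut problem. *J. ACM* 43, 1996.

[9] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, and L. Trevisan. Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap. *STOC*, 2013.

[10] J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM* 61, 2014.

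[11] R. I. Oliveira. Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600, 2009.

[12] J. Park and H. T. Pham. A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.* 37, 2024.

[13] P. Peng and Y. Yoshida. Average sensitivity of spectral clustering. *KDD*, 2020. arXiv:2006.04094.

[14] R. Peng, H. Sun, and L. Zanetti. Partitioning well-clustered graphs: spectral clustering works! *SIAM J. Comput.* 46, 2017.

[15] D. A. Spielman and S.-H. Teng. Spectral sparsification of graphs. *SIAM J. Comput.* 40, 2011.

[16] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

[17] N. Varma and Y. Yoshida. Average sensitivity of graph algorithms. *SODA*, 2021.

## A Missing Proofs of Section 3

### A.1 Proof of Lemma 3.2

(a) The function $t\mapsto\langle|x-t|,x\rangle$ is continuous. It equals $1$ for $t\le\min x$ and $-1$ for $t\ge\max x$, so it vanishes at some $t$. Let $a$ be the degree-weighted mean of $|x-t|$. Then $|x-t|-a$ is orthogonal to $\mathbf 1$ and $x$, and its energy is at most $\nu_2$. Its squared norm is therefore at most $\nu_2/\nu_3$. This is exactly the squared distance from $x$ to the function that equals $t+a$ on $\{x\ge t\}$ and $t-a$ elsewhere.

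(b) Let $u_S$ be a unit vector in $\mathrm{span}(\mathbf 1_S,\mathbf 1_{\overline S})$ orthogonal to $\mathbf 1$. Then
$$\mathrm{cost}_G(S)=1-\langle u_S,x\rangle^2\le\mathcal E_G(u_S)/\nu_3\le2\phi_G(S)/\nu_3.$$

(c) We may assume $\delta<1/16$. The sine of the angle between the lines of $u_S$ and $u_T$ is at most $2\sqrt\delta$. Put $m=\min\{\mathrm{vol}(S),\mathrm{vol}(\overline S)\}$. Then $\mathbf 1_S$ is within squared distance $4\delta m$ of a function that is constant on $T$ and on $\overline T$. Rounding this function to $\{0,1\}$ gives a set $T'\in\{\emptyset,V,T,\overline T\}$ with $\mathrm{vol}(S\triangle T')\le16\delta m<m$. So $T'$ is $T$ or $\overline T$, and $d_{\mathrm{vol}}(S,T)\le32\delta m\le16\delta\,\mathrm{vol}(G)$. ∎

### A.2 Proof of Lemma 3.3

A cut with $c$ edges loses more than half of them with probability at most $2^cq^{c/2}\le q^{c/4}\le n^{-25c/\kappa}$. For each integer $i$, at most $n^{2i}$ cuts have at most $i\kappa$ edges [8]. The failure probability is thus at most $\sum_{i\ge1}n^{2i+2-25i}\le n^{-20}$. ∎

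### A.3 Proof of Lemma 3.4

(a) The union of $M$ independent samples at rate $q/M$ is a sample at rate at most $q$. If the union lies in $\mathcal D$, then so do all $M$ samples.

(b) The theorem of Park and Pham [12] gives an absolute constant $K_0$ with the following property. If $\mathcal D$ is decreasing and $\Pr_q[\mathcal D]>1/2$, then there is a family $\mathcal W$ of edge sets such that every set outside $\mathcal D$ contains a member of $\mathcal W$, and
$$\sum_{S\in\mathcal W}\Big(\frac q{K_0\log|E|}\Big)^{|S|}\le\frac12.$$
By the choice of $L$, we have $\sum_{S\in\mathcal W}(2q/L)^{|S|}\le1/2$.

Let $B$ be the union of a maximal collection of disjoint members of $\mathcal W$ contained in $F$. Then $F\setminus B$ contains no member of $\mathcal W$, so it lies in $\mathcal D$. A union bound over disjoint collections of total size more than $L$ gives
$$\Pr[|B|>L]\le2^{-L}\prod_{S\in\mathcal W}\big(1+(2q/L)^{|S|}\big)\le2^{-L}e^{1/2}\le2^{1-L}.\qquad∎$$
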